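# A SHORT PROOF OF WEAK CONVERGENCE FOR COMMON FIXED POINT AND SPLIT COMMON FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kondo and Takahashi proved that a Mann type iteration built from three quasi-nonexpansive mappings and one demimetric mapping converges weakly to a solution of a common fixed point and split common fixed point problem, and that this solution is the strong limit of the projections of the iterates onto the solution set. They assume that the four mappings are demiclosed, that a solution exists, that the weights are bounded away from zero, and that the step sizes stay in a compact subinterval of the admissible open interval. We give a short, self-contained proof under the same assumptions. Everything is deduced from one inequality, including the closedness and convexity of the solution set. No lemma on fixed point sets or Fejér monotone sequences is used.

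*Key words and phrases.* Common fixed point, split common fixed point problem, demimetric mapping, Fejér monotone sequence.

## 1. Introduction

All Hilbert spaces in this note are real, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $I$ for the identity, $\mathbb N$ for the positive integers, and $F(T)$ for the fixed point set of a mapping $T$.

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between Hilbert spaces, with adjoint $A^*$. The *split feasibility problem* of Censor and Elfving [8] asks for a point of one closed convex set that $A$ sends into another. Replacing these sets by the fixed point sets of $U:H_1\to H_1$ and $T:H_2\to H_2$ gives the *split common fixed point problem* [9, 15]:

$$\text{Find } \overline x\in F(U)\cap A^{-1}F(T). \tag{1.1}$$

Takahashi [16] introduced demimetric mappings. In [17], he solved (1.1) by an iteration of Mann type [14] when $U$ is nonexpansive and $T$ is demimetric and demiclosed.

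In 2024, Kondo and Takahashi [13] added two mappings $S_1,S_2$ and considered the following problem:

$$\text{Find } \overline x\in\Omega= F(S_1)\cap F(S_2)\cap F(U)\cap A^{-1}F(T). \tag{1.2}$$

Their iteration is

$$x_{n+1}=a_nx_n+b_nS_1x_n+c_nS_2x_n+d_nU\bigl(I-\lambda_nA^*(I-T)A\bigr)x_n. \tag{1.3}$$

Suppose that $S_1,S_2,U$ are quasi-nonexpansive, $T$ is demimetric, all four are demiclosed, and $\Omega\ne\emptyset$. Under the parameter conditions recalled in Theorem 3.1 below, they showed that $\{x_n\}$ converges weakly to the strong limit of its projections onto $\Omega$. Their proof estimates $\|x_{n+1}-q\|$, for $q\in\Omega$, in three different ways. It also imports two results on the closedness and convexity of fixed point sets [12, 16] and a lemma of Takahashi and Toyoda [18] on the convergence of the projections.

Such iterations can also be approached through general operator theory. Cegielski [6] transferred strong quasi-nonexpansiveness and demiclosedness from $T$ to Landweber-type operators. Cegielski, Reich, and Zalas [7] studied the preservation of these properties under relaxations, convex combinations, and products. Aoyama, Kohsaka, and Takahashi [2] gave an abstract convergence theorem that identifies the limit; see [1, Theorem 2.13]. This approach requires transfer results for the pieces of (1.3), followed by a convergence theorem with its own proof.

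The present note proves the full theorem of [13] without any of these results. We measure the four points averaged in (1.3) from their mean $x_{n+1}$, which gives one inequality controlling all the residuals. Restarting the iteration in the closed convex hull of $\Omega$ then shows that this hull is $\Omega$. Finally, a direct comparison shows that the projections converge to any given weak cluster point, which proves both convergence assertions at once. The individual devices have precedents, credited in Remark 3.2. The contribution is their combination into a shorter complete proof.

## 2. Preliminaries

Let $H$ be a Hilbert space. We write $x_n\to x$ for strong convergence and $x_n\rightharpoonup x$ for weak convergence. A *weak cluster point* of a sequence is the weak limit of a subsequence. We use three textbook facts:

- Every bounded sequence in $H$ has a weak cluster point. Consequently, a bounded sequence with only one such point converges weakly to it.
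- Bounded linear operators preserve weak convergence.
- If $\Omega\subset H$ is nonempty, closed, and convex, each $x\in H$ has a unique nearest point $P_\Omega x$ in $\Omega$. The mapping $P_\Omega$ is the *metric projection*.

Let $D\subset H$, and let $T:D\to H$ have a fixed point. The mapping $T$ is *quasi-nonexpansive* if

$$\|Tx-q\|\le\|x-q\|\quad\text{for all }x\in D,\ q\in F(T).$$

For $\eta<1$, it is *$\eta$-demimetric* if

$$(1-\eta)\|x-Tx\|^2\le2\langle x-q,\ x-Tx\rangle\quad\text{for all }x\in D,\ q\in F(T). \tag{2.1}$$

Following [13], we call $T$ *demiclosed* if $v\in F(T)$ whenever $x_n\in D$, $x_n\rightharpoonup v$, and $x_n-Tx_n\to0$.

We also need the classical variance identity. If $m=\sum_iw_iz_i$ is a finite convex combination in $H$ and $q\in H$, then

$$\|m-q\|^2+\sum_iw_i\|z_i-m\|^2=\sum_iw_i\|z_i-q\|^2. \tag{2.2}$$

To check it, expand $\|(z_i-m)+(m-q)\|^2$ and average. The cross terms cancel because $\sum_iw_i(z_i-m)=0$.

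## 3. Main theorem

The following is [13, Theorem 3.1]. We omit the upper bound $b<1$ imposed there on the weights, since it follows from the lower bound.

**Theorem 3.1** ([13]). *Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $C\subset H_1$ be nonempty, closed, and convex. Let $S_1,S_2:C\to C$ and $U:H_1\to C$ be quasi-nonexpansive and demiclosed. Let $T:H_2\to H_2$ be $\eta$-demimetric and demiclosed, where $\eta<1$. Assume that*

$$\Omega=F(S_1)\cap F(S_2)\cap F(U)\cap A^{-1}F(T)\neq\emptyset$$

*and that, for some constants $a,\underline\lambda,\overline\lambda$ and all $n\in\mathbb N$,*

$$a_n,b_n,c_n,d_n\ge a>0,\qquad a_n+b_n+c_n+d_n=1,\qquad 0<\underline\lambda\le\lambda_n\le\overline\lambda<\frac{1-\eta}{\|A\|^2}.$$

*Then $\Omega$ is closed and convex. For every $x_1\in C$, the sequence defined by (1.3) converges weakly to a point $\overline x\in\Omega$, and $P_\Omega x_n\to\overline x$.*

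*Proof.* Put

$$r_n=Ax_n-TAx_n,\qquad y_n=x_n-\lambda_nA^*r_n,\qquad \kappa=\underline\lambda\bigl(1-\eta-\overline\lambda\|A\|^2\bigr)>0.$$

Then $x_{n+1}$ is a convex combination, with weights at least $a$, of the four points

$$(z_{n,1},z_{n,2},z_{n,3},z_{n,4})=(x_n,\ S_1x_n,\ S_2x_n,\ Uy_n).$$

In particular, the sequence stays in $C$.

Let $q\in\Omega$. The first three points are within distance $\|x_n-q\|$ of $q$. For the fourth, (2.1) applied to $Ax_n$ and $Aq\in F(T)$ gives

$$\begin{aligned}
\|Uy_n-q\|^2\le\|y_n-q\|^2&=\|x_n-q\|^2-2\lambda_n\langle Ax_n-Aq,\ r_n\rangle+\lambda_n^2\|A^*r_n\|^2\\
&\le\|x_n-q\|^2-\kappa\|r_n\|^2.
\end{aligned} \tag{3.1}$$

Inserting these four bounds into (2.2), with $m=x_{n+1}$, yields

$$\|x_{n+1}-q\|^2+a\Bigl(\kappa\|r_n\|^2+\sum_{i=1}^4\|z_{n,i}-x_{n+1}\|^2\Bigr)\le\|x_n-q\|^2. \tag{3.2}$$

This has two consequences, valid for every starting point in $C$:

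(i) *For each $q\in\Omega$, the sequence $\{\|x_n-q\|\}$ is nonincreasing. In particular, $\{x_n\}$ is bounded.*

(ii) *Every weak cluster point of $\{x_n\}$ lies in $\Omega$.*

Assertion (i) is immediate. It implies that $\|x_n-q\|$ converges, so the bracket in (3.2) tends to $0$. Thus $r_n\to0$, hence $x_n-y_n\to0$, and the mutual distances of the four points tend to $0$. Therefore

$$x_n-S_1x_n\to0,\qquad x_n-S_2x_n\to0,\qquad y_n-Uy_n\to0,\qquad Ax_n-TAx_n\to0.$$

If $x_{n_j}\rightharpoonup v$, then $y_{n_j}\rightharpoonup v$ and $Ax_{n_j}\rightharpoonup Av$. Demiclosedness gives $v\in\Omega$, proving (ii).

Next, we show that $\Omega$ is closed and convex. Take $u$ in the closed convex hull of $\Omega$, which is contained in $C$, and let $\{u_n\}$ be the iteration started at $u_1=u$. For each $n$, the set

$$\{q\in H_1:\|u_{n+1}-q\|\le\|u_n-q\|\}$$

is a closed half-space or all of $H_1$. It contains $\Omega$ by (i), so it contains $u$. Hence $\|u_n-u\|\le\|u_1-u\|=0$ for all $n$, and (ii) gives $u\in\Omega$.

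Finally, put $p_n=P_\Omega x_n$, and let $v$ be any weak cluster point of $\{x_n\}$. By (ii), $v\in\Omega$, and by (i), $\ell=\lim_k\|x_k-v\|^2$ exists. For $k\ge n$, assertion (i) and the definition of $p_n$ give

$$\|x_k-p_n\|\le\|x_n-p_n\|\le\|x_n-v\|.$$

Squaring and expanding the left side, we get

$$\|x_k-v\|^2+2\langle x_k-v,\ v-p_n\rangle+\|v-p_n\|^2\le\|x_n-v\|^2.$$

Fix $n$ and let $k\to\infty$ along a subsequence converging weakly to $v$. Then

$$\|v-p_n\|^2\le\|x_n-v\|^2-\ell. \tag{3.3}$$

The right side tends to $0$, so $p_n\to v$. As $\{p_n\}$ has at most one limit, the bounded sequence $\{x_n\}$ has exactly one weak cluster point $\overline x$. Thus $x_n\rightharpoonup\overline x\in\Omega$ and $P_\Omega x_n\to\overline x$. $\square$

**Remark 3.1.** The proof saves work in three places.

1. Inequality (3.2) replaces the three estimates of $\|x_{n+1}-q\|$ in [13], including the four-point identity with six cross terms. No transfer result for compositions or convex combinations of operators is needed.
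2. The restart argument treats $\Omega$ as a whole, using only (i) and (ii). It replaces [13, Lemma 2.4], the result of [12], and the passage to inverse images and intersections.
3. Inequality (3.3) replaces both [13, Lemma 2.1] and the subsequent identification of the weak limit. It needs no Cauchy argument for $\{p_n\}$, no variational inequality for $P_\Omega$, and no separate appeal to Opial's lemma.

**Remark 3.2.** Estimate (3.1) is the computation in [13, (3.3)]; for an earlier form, see Moudafi [15]. The use of demiclosedness in (ii) is also as in [13].

Property (i) is called Fejér monotonicity. Its extension to the closed convex hull is folklore; see [3, Remark 2.9]. The restart argument is a version, for orbits, of the description of a fixed point set as an intersection of half-spaces in Bauschke and Combettes [4].

That (i) and (ii) imply weak convergence is due to Browder [5, Lemma 6], following Opial; see [3] for the history. The comparison leading to (3.3) comes from the method of asymptotic centers [10, 11]. It is known that the projections of a Fejér monotone sequence converge to its asymptotic center [3, Fact 3.3]. Here the weak cluster point takes the place of that center, so the center never has to be constructed.

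## 4. Applications

We indicate how the split feasibility and split common null point iterations considered in [13] follow from Theorem 3.1. This section is not needed for the proof above.

For $\alpha>0$, a mapping $V:H\to H$ is *$\alpha$-inverse strongly monotone* if

$$\alpha\|Vx-Vy\|^2\le\langle x-y,\ Vx-Vy\rangle\quad\text{for all }x,y\in H. \tag{4.1}$$

When $\alpha=1$, it is called *firmly nonexpansive*. Expanding (4.1) shows that $V$ is firmly nonexpansive if and only if $I-V$ is. The next lemma is well known; for its first assertion, see [16].

**Lemma 4.1.** *If $V:H\to H$ is $\alpha$-inverse strongly monotone and has a zero, then $I-V$ is $(1-2\alpha)$-demimetric and demiclosed.*

*Proof.* We have $F(I-V)=V^{-1}0$, and taking $y\in V^{-1}0$ in (4.1) gives (2.1). If $u_n\rightharpoonup u$ and $Vu_n\to0$, then

$$\alpha\|Vu_n-Vu\|^2\le\langle u_n-u,\ Vu_n-Vu\rangle\to0.$$

Hence $Vu=0$. $\square$

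**Theorem 4.1.** *Let $H_1,H_2,A,C,S_1,S_2$ and the weights $a_n,b_n,c_n,d_n$ be as in Theorem 3.1. Let $U:H_1\to C$ be firmly nonexpansive, and let $V:H_2\to H_2$ be $\alpha$-inverse strongly monotone. Assume that*

$$\Omega=F(S_1)\cap F(S_2)\cap F(U)\cap A^{-1}(V^{-1}0)\ne\emptyset$$

*and that $0<\underline\lambda\le\lambda_n\le\overline\lambda<2\alpha/\|A\|^2$ for all $n\in\mathbb N$. For every $x_1\in C$, the sequence*

$$x_{n+1}=a_nx_n+b_nS_1x_n+c_nS_2x_n+d_nU(I-\lambda_nA^*VA)x_n$$

*converges weakly to a point $\overline x\in\Omega$, and $P_\Omega x_n\to\overline x$.*

*Proof.* The mapping $U$ is quasi-nonexpansive by the Cauchy–Schwarz inequality. It is demiclosed by Lemma 4.1 applied to $I-U$. By the same lemma, Theorem 3.1 applies with $T=I-V$ and $\eta=1-2\alpha$. $\square$

Metric projections and resolvents of maximal monotone operators are firmly nonexpansive. For nonempty closed convex sets $D\subset C$ and $Q\subset H_2$, the choice $U=P_D$, $V=I-P_Q$, $\alpha=1$ gives the split feasibility case. For maximal monotone operators $B$ on $H_1$ and $G$ on $H_2$, with the domain of $B$ contained in $C$, the choice $U=(I+rB)^{-1}$, $V=I-(I+sG)^{-1}$, $\alpha=1$, where $r,s>0$, gives the split common null point case.
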